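\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Def}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Best}{\mathcal{B}}
\newcommand{\Unf}{\mathcal{V}}
\newcommand{\Fre}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
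\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Jac}{Jac}

\title[Optimal weights in Poincar\'e inequalities]{Optimal weights in multidimensional Poincar\'e inequalities - Application to Global Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the best variance bound that weighted Poincar\'e inequalities can provide, for any probability measure $\mu$ with a continuous positive density on a connected open subset of $\R^n$. Given a continuous field $G$ of positive semi-definite matrices, the infimum of $C_P(\mu,W)\int\tr(WG)\,d\mu$ over matrix weights $W$ equals the largest variance of a Hilbert-valued map which is $1$-Lipschitz for the path distance of $G$. On simply connected domains we compute this value in two cases. For the energy of a $\C^1$ function, in any dimension, it is the Fr\'echet variance of the Reeb tree of the function. For a smooth planar metric of nonpositive curvature, it is the Fr\'echet variance of the metric. In particular, for a square-integrable $\mu$ on a simply connected planar domain, all linear functions can be made simultaneously almost extremal if and only if the domain is star-shaped about the mean. For every planar $G$, maps into $\R^3$ suffice and the Fr\'echet variance is correct up to a universal factor. Both facts fail for $n\geq3$. These results identify the best weighted derivative-based bound on the total Sobol index of an independent block of inputs.
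\end{abstract}

\maketitle

\section{Introduction}

A weighted Poincar\'e inequality bounds the variance of a function by the mean of a quadratic form in its gradient. A given probability measure satisfies many such inequalities, and the bounds they give for a given function can be very different. This matters in Global Sensitivity Analysis (GSA), where these inequalities are used to bound total Sobol indices by Derivative-based Global Sensitivity Measures (DGSM) \cite{SobolKucherenko,RBI}. It also matters in sampling, where the weight preconditions the Langevin dynamics \cite{CTZ}. In both settings one wants to know what the best weight achieves.

In dimension one, Heredia, Joulin and Roustant \cite{HJR} associate with every regular strictly monotone function a weight for which it is extremal, and they leave the multidimensional theory open. Cui, Tong and Zahm \cite{CTZ}, building on the Stein kernels of Fathi \cite{Fathi}, show that all linear functions are extremal for some weight when the measure has a strictly convex moment map of class $\C^2$. More recently, Heredia \cite{Heredia} obtains explicit weights for Liouville distributions and classical copulas, and applies them to blocks of dependent inputs. The resulting bounds are accurate for some blocks and not for others. That paper points to the missing description of multidimensional extremal functions as an obstacle to explaining their accuracy.

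The aim of this work is to compute the optimum over all weights. The weighted energies appearing in these problems all have the form $\int\tr(WG)\,d\mu$, where $G$ is a field of positive semi-definite matrices. One takes $G=\nabla f\,\nabla f^\top$ for a single function, $G=\Id$ for the problem of \cite{CTZ}, and an average of rank-one fields for a block of inputs. Such a field defines a possibly degenerate path distance $d_G$. When $G$ is continuous and $\mu$ has a continuous positive density on a connected open set $\Omega$, we prove that
\begin{equation}\label{eq:intro-duality}
\inf_W\; C_P(\mu,W)\int_\Omega\tr(WG)\,d\mu
=\sup\left\{\Var_\mu(\Phi)\;\middle|\;\Phi\colon(\Omega,d_G)\to\ell^2\text{ is $1$-Lipschitz}\right\}.
\end{equation}
The infimum may be restricted to smooth positive definite weights. No assumption is made on the boundary, on the tails or on the rank of $G$. We then evaluate the right-hand side. For instance, if $\Omega$ is simply connected and $f$ is any function of class $\C^1$, then
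\begin{equation}\label{eq:intro-scalar}
\inf_W\; C_P(\mu,W)\int_\Omega\norm{\nabla f}_W^2\,d\mu=\inf_{o\in\Omega}\int_\Omega d_f(o,x)^2\,d\mu(x),
\end{equation}
where $d_f(o,x)$ is the infimum of the total variation of $f$ along paths from $o$ to $x$. In this sense the multidimensional substitute for monotonicity is monotonicity along paths issued from a common centre.

Our approach owes much to the theory of finite graphs. There, the analogue of \eqref{eq:intro-duality} is the duality between fastest mixing and maximum variance unfolding \cite{SBXD,GHW1}, and Fiedler \cite{Fiedler} computed the optimum for finite trees. The continuous unfolding problem is studied by Arias-Castro and Pelletier \cite{ACP}, who solve it on convex sets. Nayatani \cite{Nayatani} formulates both sides of \eqref{eq:intro-duality} on compact Riemannian manifolds and solves them on examples. To our knowledge, the equality in the present generality, formula \eqref{eq:intro-scalar} and the results on planar domains below are new. The other ideas that we borrow are credited where they are used.

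The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and recalls the finite problem. Section \ref{sec:main} contains the two main formulas, Theorems \ref{th:duality} and \ref{th:scalar}.

Section \ref{sec:plane} deals with the plane. Theorem \ref{th:plane} shows that maps into $\R^3$ suffice in \eqref{eq:intro-duality} and that the value is comparable to the Fr\'echet variance of $d_G$. The two are equal for smooth metrics of nonpositive curvature on simply connected domains. Proposition \ref{prop:dim3} shows that the first two facts fail in every dimension $n\geq3$.

Section \ref{sec:linear} is devoted to the problem of \cite{CTZ}. We compute its value on all simply connected planar domains. In any dimension, we give explicit optimal weights on convex domains, and semi-definite ones on domains which contain the mean and are star-shaped about it. No Monge-Amp\`ere equation has to be solved. Outside these cases we do not claim that the infimum is attained.

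Finally, Section \ref{sec:GSA} applies the results to GSA. For the overflow of the flood model in \cite{Heredia}, the optimal bounds equal the total Sobol indices for all copulas with continuous positive densities.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^n$ is a connected open set and $\Prob(\Omega)$ is the set of probability measures on $\Omega$ with a continuous positive density $\rho$. For a symmetric positive semi-definite matrix $A$ we write $\norm{v}_A^2=\langle Av,v\rangle$. A \emph{weight} is a measurable field $W$ of such matrices. It is \emph{regular} if it is smooth and positive definite on $\Omega$.

\begin{Def}
The Poincar\'e constant $C_P(\mu,W)$ of $\mu\in\Prob(\Omega)$ is the infimum of the constants $C>0$ such that
\[
\Var_\mu(h)\leq C\int_\Omega\norm{\nabla h}_W^2\,d\mu\qquad\text{for all }h\in L^2(\mu)\cap W^{1,1}_{\mathrm{loc}}(\Omega).
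\]
Given a continuous field $G$ of symmetric positive semi-definite matrices, we set
\[
\Best(\mu,G)=\inf\left\{C_P(\mu,W)\int_\Omega\tr(WG)\,d\mu\;\middle|\;W\text{ regular},\ C_P(\mu,W)<\infty\right\}.
\]
\end{Def}

The letter $G$ always denotes such a continuous field. The length of a Lipschitz path $\gamma\colon[0,1]\to\Omega$ is $\ell_G(\gamma)=\int_0^1\norm{\gamma'(t)}_{G(\gamma(t))}dt$, and $d_G(x,y)$ is the infimum of the lengths of the paths from $x$ to $y$. Polygonal paths give the same infimum. The function $d_G$ is a continuous pseudo-distance, locally bounded by a multiple of the Euclidean distance.

An \emph{unfolding} is a map $\Phi\colon\Omega\to\ell^2$ such that $\norm{\Phi(x)-\Phi(y)}\leq d_G(x,y)$ for all $x,y$. We view $\R^k$ as a subspace of $\ell^2$. For any Borel probability measure $\nu$ on $\Omega$, let $\Var_\nu(\Phi)=\frac12\iint\norm{\Phi(x)-\Phi(y)}^2d\nu\,d\nu$ and
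\[
\Unf(\nu,G)=\sup_{\Phi\text{ unfolding}}\Var_\nu(\Phi),\qquad
\Fre(\nu,G)=\inf_{o\in\Omega}\int_\Omega d_G(o,x)^2\,d\nu(x).
\]
The second quantity is the Fr\'echet variance. Since $\Var_\nu(\Phi)\leq\int\norm{\Phi-\Phi(o)}^2d\nu$, we have
\begin{equation}\label{eq:V-R}
\Unf(\nu,G)\leq\Fre(\nu,G).
\end{equation}
If $\Fre(\nu,G)=\infty$, the unfolding $d_G(o,\cdot)$ has infinite variance, so that $\Unf(\nu,G)=\infty$ too.

\begin{lemma}\label{lem:stability}
Let $H$ be $\ell^2$ or $\R^k$.
\begin{enumerate}
\item Let $X\sim\nu$ and $Y\sim\nu'$ satisfy $\Esp\, d_G(X,Y)^2\leq\veps^2$. Replacing $\nu$ by $\nu'$ changes $\Unf^{1/2}$, $\Fre^{1/2}$ and the standard deviation of any unfolding by at most $\veps$. If $\Fre(\nu,G)<\infty$, then for every $\veps>0$ there is such a $\nu'$ with finite support.
\item Let $A_N\subset\Omega$ be increasing sets with dense union $A$, and let $\Phi_N\colon A_N\to H$ satisfy $\norm{\Phi_N(a)-\Phi_N(b)}\leq d_G(a,b)+\veps_N$, where $\veps_N\to0$. There is an unfolding $\Phi\colon\Omega\to H$ such that, along a subsequence, $\norm{\Phi_N(a)-\Phi_N(b)}\to\norm{\Phi(a)-\Phi(b)}$ for all $a,b\in A$.
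\item If $\Fre(\nu,G)<\infty$, there is an unfolding of largest variance among those with values in $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (1) is Minkowski's inequality. For the second, let $Y$ be a point nearest to $X$ among the first $N$ terms of a dense sequence, and use dominated convergence.

For (2), translate $\Phi_N$ so that it vanishes at a fixed point of $A$. Along a subsequence, the kernels $\langle\Phi_N(a),\Phi_N(b)\rangle$ converge on a countable dense subset of $A$. The limit is positive semi-definite of rank at most $\dim H$, so it is the kernel of a map into $H$. This map is $1$-Lipschitz for $d_G$ and extends to $\Omega$ by continuity. The hypothesis on $\Phi_N$ extends the convergence to all of $A$.

For (3), apply (2) with $A_N=\Omega$ to a maximizing sequence and use dominated convergence.
\end{proof}

We now recall the finite problem \cite{SBXD,GHW1}, with a penalization that will be useful in the plane. Consider a finite connected graph with edge lengths $\ell_{ab}>0$ and a probability measure $\nu$ on its vertices. Some vertices may have zero mass. A map $\Phi$ from the vertices to $\ell^2$ is \emph{feasible} if $\norm{\Phi(a)-\Phi(b)}\leq\ell_{ab}$ on every edge. Sums over $ab$ run over the edges.

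\begin{lemma}\label{lem:finite}
Let $\delta\geq0$ and let $\Phi$ maximize $\Var_\nu(\Phi)-\delta\sum_{ab}\norm{\Phi(a)-\Phi(b)}^2$ among feasible maps. There are numbers $c_{ab}\geq\delta$ such that the quadratic form
\[
Q(h)=\sum_{ab}c_{ab}\,(h(a)-h(b))^2-\Var_\nu(h)
\]
is non-negative and vanishes on every coordinate of $\Phi$. If $\delta=0$, then $\sum_{ab}c_{ab}\ell_{ab}^2=\Var_\nu(\Phi)$.
\end{lemma}

\begin{proof}
A maximizer exists by compactness. The objective and the squared constraints are linear in the Gram matrix of $\Phi$, which ranges over the cone of positive semi-definite matrices. The zero matrix satisfies the constraints strictly. The Kuhn-Tucker theorem therefore gives multipliers $\lambda_{ab}\geq0$, vanishing on the inactive constraints, such that the Gram matrix of $\Phi$ maximizes the Lagrangian over the whole cone. With $c_{ab}=\lambda_{ab}+\delta$, the linear part of the Lagrangian is $-\sum_kQ(\Phi_k)$. A linear function which has a maximum on a cone is non-positive there, and its maximum is zero. This proves the claims on $Q$. The last identity follows because $\lambda_{ab}=0$ on inactive constraints.
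\end{proof}

Finally, let $\alpha,\beta\geq0$ be integrable functions vanishing outside a convex open subset of $\Omega$, and define
\begin{equation}\label{eq:chord-field}
\sigma_{\alpha,\beta}(z)=\int_0^1\int_{\R^n}v\,v^\top\,\alpha(z-tv)\,\beta(z+(1-t)v)\,dv\,dt.
\end{equation}
A function $h\in W^{1,1}_{\mathrm{loc}}$ satisfies $h(y)-h(x)=\int_0^1\langle\nabla h(x+t(y-x)),y-x\rangle\,dt$ for almost every pair $(x,y)$ in that convex set. By Cauchy-Schwarz' inequality and a change of variables,
\begin{equation}\label{eq:chord}
\iint(h(x)-h(y))^2\,\alpha(x)\beta(y)\,dx\,dy\leq\int\norm{\nabla h}^2_{\sigma_{\alpha,\beta}}\,dz,
\end{equation}
with equality when $h$ is linear. This is Poincar\'e's original argument.

\section{Main results: the best bound over all weights}\label{sec:main}

\begin{theorem}\label{th:duality}
Let $\mu\in\Prob(\Omega)$ and let $G$ be a continuous field of positive semi-definite matrices on $\Omega$. Then
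\[
\Best(\mu,G)=\Unf(\mu,G),
\]
and this quantity is finite if and only if $\Fre(\mu,G)<\infty$. Moreover, non-regular weights do no better: every weight with $C_P(\mu,W)\leq1$ satisfies $\int_\Omega\tr(WG)\,d\mu\geq\Unf(\mu,G)$.
\end{theorem}

The idea is to convert the conductances of Lemma \ref{lem:finite} into thin tubes along almost shortest paths, as in the method of canonical paths \cite{DiaconisStroock}. The main difficulty lies in the tails. Infinitely many tubes are needed there, and they may be arbitrarily stiff in the directions where $G$ degenerates, so their sum could be infinite. We will make them run along a locally finite network.

Let $Q$ be a functional on $W^{1,1}_{\mathrm{loc}}(\Omega)$ with values in $[0,\infty]$. We say that $Q$ has \emph{cost at most $c$} if there is a continuous positive semi-definite field $\sigma$ such that
\[
Q(h)\leq\int_\Omega\norm{\nabla h}_\sigma^2\,dx\quad\text{for all }h,\qquad\int_\Omega\tr(\sigma G)\,dx\leq c^2.
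\]
Costs obey a triangle inequality. Suppose that $\sqrt Q\leq\sum_i\sqrt{Q_i}$ is a finite sum and that $Q_i$ has cost at most $c_i>0$, with field $\sigma_i$. By Cauchy-Schwarz' inequality, $Q$ has cost at most $\sum_ic_i$, with field
\begin{equation}\label{eq:triangle}
\sigma=\Big(\sum_ic_i\Big)\sum_i\frac{\sigma_i}{c_i}.
\end{equation}
In this section all balls are open, with closure in $\Omega$. The \emph{size} of a ball $B$ is the positive number $r(B)=\diam(B)\,(1+\sup_B\lambda_{\max}(G))^{1/2}$. A \emph{bump} in $B$ is a continuous probability density with compact support in $B$.

\begin{lemma}\label{lem:tube}
Let $\alpha$ and $\beta$ be bumps in balls $B$ and $B'$.
\begin{enumerate}
\item If $B=B'$, then $h\mapsto\int(h-\int h\beta)^2\alpha$ has cost at most $r(B)$, with a field supported in $B$.
\item Let $\gamma$ be a polygonal path from $x\in B$ to $y\in B'$, let $U$ be a neighbourhood of its image and let $\eta>0$. Then $h\mapsto(\int h\alpha-\int h\beta)^2$ has cost at most $r(B)+\ell_G(\gamma)+r(B')+\eta$, with a field supported in $B\cup U\cup B'$.
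\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use Jensen's inequality and \eqref{eq:chord}. The field $\sigma_{\alpha,\beta}$ is continuous, and $\int\tr(\sigma_{\alpha,\beta}G)$ is an average of numbers $\norm{v}^2_{G(z)}$ with $z\in B$ and $\norm v\leq\diam(B)$.

For (2), set $s(t)=\norm{\gamma'(t)}_{G(\gamma(t))}+\eta/2$ and $L=\int_0^1s=\ell_G(\gamma)+\eta/2$. Let $\kappa$ be a continuous probability density supported near the origin, and write $\bar h(p)=\int h(z)\kappa(z-p)\,dz$. Integrating $\nabla\bar h$ along $\gamma$ and using Cauchy-Schwarz' inequality, we get
\[
(\bar h(y)-\bar h(x))^2\leq\int\norm{\nabla h}^2_\sigma\,dz,\qquad
\sigma(z)=L\int_0^1\frac{\gamma'(t)\gamma'(t)^\top}{s(t)}\,\kappa(z-\gamma(t))\,dt.
\]
As the support of $\kappa$ shrinks, $\int\tr(\sigma G)$ tends to $L\int_0^1\norm{\gamma'}^2_{G(\gamma)}/s\leq L^2$. For a small support this form thus has cost at most $\ell_G(\gamma)+\eta$, its field is supported in $U$, and $\kappa(\cdot-x)$, $\kappa(\cdot-y)$ are bumps in $B$, $B'$. We conclude by (1) and \eqref{eq:triangle}.
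\end{proof}

\begin{lemma}\label{lem:network}
Let $o\in\Omega$ and let $(x_v)$ be a locally finite family of points of $\Omega$. There is a locally finite family $(\gamma_e)_{e\geq1}$ of polygonal paths such that each $x_v$ is joined to $o$ by a concatenation of finitely many $\gamma_e$, of total length at most $d_G(o,x_v)+2$.
\end{lemma}

\begin{proof}
Exhaust $\Omega$ by compact sets $K_j\subset\operatorname{int}K_{j+1}$ with $o\in\operatorname{int}K_1$, and put $K_0=K_{-1}=\emptyset$. Let $E_0=\{o\}$. For $j\geq1$, choose a finite set $E_j\subset\partial K_j$ such that every point of $\partial K_j$ is joined to $E_j$ by a segment in $\Omega\setminus K_{j-1}$ with $\ell_G\leq2^{-j-2}$.

Let $j\geq0$ and $p\in E_j$, and let $q$ be either a point of $E_{j+1}$ or one of the $x_v$ lying in $K_{j+1}\setminus K_j$. If $p$ and $q$ can be joined in $\Omega\setminus K_{j-1}$, select a polygonal path doing so, whose length is within $2^{-j-2}$ of the infimum over such paths. For each $j$ we have selected finitely many paths, and they avoid $K_{j-1}$. The resulting family is therefore locally finite.

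Now let $x_v\in K_{J+1}\setminus K_J$ and take a path from $o$ to $x_v$ of length at most $d_G(o,x_v)+1$. For $1\leq j\leq J$, let $y_j\in\partial K_j$ be its last point in $K_j$. After $y_j$ the path avoids $K_{j-1}$. Join each $y_j$ to a point $p_j\in E_j$ as above, and connect $o,p_1,\dots,p_J,x_v$ by the selected paths. This increases the length by at most $2\sum_{j\geq1}2^{-j-2}+\sum_{j\geq0}2^{-j-2}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:duality}]
We start with the lower bound. Let $C_P(\mu,W)\leq1$ and let $\Phi=(\Phi_k)$ be a bounded unfolding. Its coordinates are locally Lipschitz. Since $d_G(x,x+tv)\leq t\norm v_{G(x)}+o(t)$, we have $\sum_k\nabla\Phi_k\nabla\Phi_k^\top\leq G$ wherever they are all differentiable, hence almost everywhere. Therefore
\[
\Var_\mu(\Phi)=\sum_k\Var_\mu(\Phi_k)\leq\int_\Omega\sum_k\norm{\nabla\Phi_k}_W^2\,d\mu\leq\int_\Omega\tr(WG)\,d\mu.
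\]
For an unbounded unfolding, compose with the projections onto large balls and use Fatou's lemma. This proves the last assertion. By homogeneity in $W$ it also gives $\Best\geq\Unf$, which settles the case $\Fre(\mu,G)=\infty$.

Assume now that $\Fre(\mu,G)<\infty$, and fix $o\in\Omega$ and $\veps>0$.

\smallskip\noindent\emph{Step 1: discretization.}
Take a locally finite cover of $\Omega$ by balls $B_v$ of size at most $\veps$, with centres $x_v$. A partition of unity gives $\rho=\sum_vm_v\alpha_v$, where $\alpha_v$ is a bump in $B_v$. Since $\sum_vm_vd_G(o,x_v)^2<\infty$, there is a set $T$ containing all but finitely many indices such that
\begin{equation}\label{eq:tail}
\sum_{v\in T}m_v\,(d_G(o,x_v)+5)^2\leq\veps^2.
\end{equation}
Let $\nu=\sum_{v\notin T}m_v\delta_{x_v}+\sum_{v\in T}m_v\delta_o$. By Lemma \ref{lem:stability}(1), $\Unf(\nu,G)^{1/2}\leq\Unf(\mu,G)^{1/2}+2\veps$.

Let $A_N$ be increasing finite sets with dense union, containing $o$ and the support of $\nu$. Equip the complete graph on $A_N$ with the lengths $d_G(a,b)+1/N$, and let $M_N$ be the largest $\nu$-variance of a feasible map. By Lemma \ref{lem:stability}(2), $\liminf M_N\leq\Unf(\nu,G)$. We fix $N$ such that $M_N^{1/2}\leq\Unf(\mu,G)^{1/2}+3\veps$, and take the numbers $c_{ab}$ of Lemma \ref{lem:finite} with $\delta=0$.

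\smallskip\noindent\emph{Step 2: splitting the variance.}
Let $(\gamma_e)$ be given by Lemma \ref{lem:network}. Let $P$ be the locally finite set formed by $A_N$, the centres $x_v$ and the endpoints of the $\gamma_e$. Choose a locally finite family of balls $B'_p$ centred at the points $p\in P$, so small that $\sum_pr(B'_p)\leq1/(2N)$ and $B'_{x_v}\subset B_v$. Let $h_p$ be the average of $h$ against a fixed bump in $B'_p$. Minkowski's inequality gives $\Var_\mu(h)^{1/2}\leq\sum_{i=1}^3Q_i(h)^{1/2}$, where
\[
Q_1(h)=\sum_vm_v\int(h-h_{x_v})^2\alpha_v,\qquad
Q_2(h)=\sum_{v\in T}m_v(h_{x_v}-h_o)^2,\qquad
Q_3(h)=\Var_\nu(p\mapsto h_p).
\]

\smallskip\noindent\emph{Step 3: the three costs.}
By Lemma \ref{lem:tube}(1) and local finiteness, $Q_1$ has cost at most $\veps$.

For $a\neq b$ in $A_N$, Lemma \ref{lem:tube}(2) shows that $(h_a-h_b)^2$ has cost at most $d_G(a,b)+1/N$. Since $Q_3(h)\leq\sum_{ab}c_{ab}(h_a-h_b)^2$, Lemma \ref{lem:finite} shows that $Q_3$ has cost at most $M_N^{1/2}$.

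If $\gamma_e$ has endpoints $p$ and $q$, then $(h_p-h_q)^2$ has cost at most
\[
l_e=\ell_G(\gamma_e)+r(B'_p)+r(B'_q)+2^{-e},
\]
and the corresponding fields $\sigma_e$ can be chosen with locally finite supports. After removing loops, the chain $\Gamma_v$ of paths joining $o$ to $x_v$ visits no endpoint twice. Hence $L_v=\sum_{e\in\Gamma_v}l_e\leq d_G(o,x_v)+5$. By \eqref{eq:triangle}, $Q_2(h)\leq\int\norm{\nabla h}_\sigma^2$ with
\[
\sigma=\sum_e\Big(\frac1{l_e}\sum_{v\in T:\,e\in\Gamma_v}m_vL_v\Big)\sigma_e.
\]
The coefficients are finite by \eqref{eq:tail} and the sum is locally finite, so $\sigma$ is continuous. Moreover $\int\tr(\sigma G)\leq\sum_{v\in T}m_vL_v^2\leq\veps^2$. Thus $Q_2$ has cost at most $\veps$.

\smallskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:triangle}, $\Var_\mu$ has cost at most $\Unf(\mu,G)^{1/2}+5\veps$. Dividing the corresponding field by $\rho$ gives a continuous weight $W_0$ with $C_P(\mu,W_0)\leq1$. Choose a continuous function $\theta>0$ with $\int\theta\tr(G)\,d\mu\leq\veps$, and then a smooth field $W$ with $W_0+\frac\theta2\Id\leq W\leq W_0+\theta\,\Id$. This weight is regular, $C_P(\mu,W)\leq1$, and
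\[
\int_\Omega\tr(WG)\,d\mu\leq\big(\Unf(\mu,G)^{1/2}+5\veps\big)^2+\veps.
\]
It remains to let $\veps\to0$.
\end{proof}

We now consider a single function $f\in\C^1(\Omega)$, that is, $G=\nabla f\,\nabla f^\top$. We then write $d_f$ and $\Best(\mu,f)$. The length of a path is the total variation of $f$ along it. Let $T_f$ be the completion of the metric space obtained by identifying points at zero $d_f$-distance. When $\Omega$ is simply connected, $T_f$ is a real tree (Proposition \ref{prop:tree} in the Appendix), which we call the Reeb tree of $f$.

\begin{theorem}\label{th:scalar}
Let $\Omega\subset\R^n$ be simply connected, $\mu\in\Prob(\Omega)$ and $f\in\C^1(\Omega)$. Then
\[
\Best(\mu,f)=\inf_{o\in\Omega}\int_\Omega d_f(o,x)^2\,d\mu(x).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:duality} and \eqref{eq:V-R}, we may assume that the right-hand side is finite, and it suffices to find an unfolding with this variance. We identify $\mu$ with its image in $T_f$, whose distance we denote $d$. On a complete real tree, the function $o\mapsto\int d(o,x)^2d\mu(x)$ has a minimizer $o$ (see \cite{Sturm}). The minimum is the right-hand side, because the image of $\Omega$ is dense.

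The components $C_1,C_2,\dots$ of $T_f\setminus\{o\}$ are open, so they are countably many. Set $m_j=\int_{C_j}d(o,x)\,d\mu(x)$ and $m=\sum_jm_j$. We may assume $m>0$. Move $o$ by a distance $t$ along a geodesic entering $C_j$. The distance to a given point of $C_j$ decreases by $t$ for $t$ small, while the distance to any other point increases by $t$. By minimality and dominated convergence, $-m_j+(m-m_j)\geq0$. Thus $m_j\leq m/2$ for all $j$.

Let $J$ be the first index with $m_1+\dots+m_J>m/2$. The three numbers $\sum_{j<J}m_j$, $m_J$ and $\sum_{j>J}m_j$ are at most $m/2$, so they are the sides of a possibly degenerate triangle. Hence there are unit vectors $e_j\in\R^2$ with $\sum_jm_je_j=0$. Define $\Phi(o)=0$ and $\Phi(x)=d(o,x)\,e_j$ on $C_j$. This map is $1$-Lipschitz, since $d(x,y)=d(x,o)+d(o,y)$ for points in different components. It has mean zero, so its variance is $\int d(o,x)^2d\mu(x)$.
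\end{proof}

If $f\in L^2(\mu)$ has mean $\bar f$, the theorem can be rewritten as
\[
\Best(\mu,f)-\Var_\mu(f)=\inf_{o\in\Omega}\left\{(f(o)-\bar f)^2+\int_\Omega\left(d_f(o,x)^2-(f(x)-f(o))^2\right)d\mu(x)\right\}.
\]
Both terms are non-negative. The first measures how far the centre is from the mean level, and the second how far the paths from the centre are from being monotone.

\begin{corollary}\label{cor:monotone}
Let $\Omega$ be a product of open intervals, $\mu\in\Prob(\Omega)$, and let $f\in\C^1(\Omega)\cap L^2(\mu)$ be such that no partial derivative of $f$ changes sign. Then $\Best(\mu,f)=\Var_\mu(f)$.
\end{corollary}

\begin{proof}
It suffices to show that $d_f(x,y)=\abs{f(x)-f(y)}$, since $f$ is then an unfolding of largest variance. After reflections, $f$ is non-decreasing in each variable. Assume $f(x)\leq f(y)$. For $\delta>0$ and $(s,t)\in[0,1]^2$, set
\[
u(s,t)=f\big(x\wedge y+s(x-y)_++t(y-x)_+\big)+\delta(s+t),
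\]
where the operations act coordinate-wise. Both partial derivatives of $u$ are positive, and $u(s,0)\leq u(1,0)\leq u(s,1)$. The level set of $u$ through $(1,0)$ is therefore the graph of a decreasing Lipschitz function $t(s)$ on $[0,1]$. Follow it from $(1,0)$ to $(0,t(0))$, then go straight to $(0,1)$. This yields a path from $x$ to $y$ along which the variation of $f$ is at most $f(y)-f(x)+2\delta$.
\end{proof}

\begin{example}
Let $\mu$ be the standard Gaussian measure on $\R^2$. The function $f(x)=x_1x_2$ is centred and monotone along every ray from the origin. Hence $\Best(\mu,f)=\Var_\mu(f)=1$, whereas the classical Poincar\'e inequality gives $2$. For $f(x)=x_1^2$ we have $d_f(x,y)=\big|x_1\abs{x_1}-y_1\abs{y_1}\big|$, so $\Best(\mu,f)=3$. Here the variance is $2$ and the classical bound is $4$: weights can close exactly half of the gap.
\end{example}

\section{The planar case}\label{sec:plane}

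For a general field $G$, planar domains have special properties. This case covers the dependent blocks of the flood model in \cite{Heredia}.

\begin{theorem}\label{th:plane}
Let $\Omega\subset\R^2$, $\mu\in\Prob(\Omega)$, and let $G$ be a continuous positive semi-definite field with $\Fre(\mu,G)<\infty$.
\begin{enumerate}
\item There is an unfolding $\Phi\colon\Omega\to\R^3$ such that $\Best(\mu,G)=\Var_\mu(\Phi)$.
\item For a universal constant $c>0$, we have $c\,\Fre(\mu,G)\leq\Best(\mu,G)\leq\Fre(\mu,G)$.
\item If $\Omega$ is simply connected and $G$ is a smooth Riemannian metric of nonpositive Gaussian curvature, not necessarily complete, then $\Best(\mu,G)=\Fre(\mu,G)$.
\end{enumerate}
\end{theorem}

The proof uses three known results.
\begin{itemize}
\item[(a)] Let $S$ be a symmetric matrix indexed by the vertices of a $3$-connected planar graph. Assume that its off-diagonal entries are negative on edges and zero elsewhere. Then its second smallest eigenvalue has multiplicity at most three (van der Holst \cite{Holst}, after Colin de Verdi\`ere; see also \cite[Section 13.10]{GodsilRoyle}).
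\item[(b)] There is a universal $K\geq1$ with the following property. For every finite connected planar graph with positive edge lengths and every $\Delta>0$, there is a random partition of the vertices into clusters of diameter at most $\Delta$, such that each vertex is, with probability at least $1/2$, at distance at least $\Delta/K$ from the other clusters (Klein, Plotkin and Rao \cite{KPR}; see also \cite{BLR}).
\item[(c)] A smooth closed disc with a Riemannian metric of nonpositive curvature is a $\mathrm{CAT}(0)$ space for its path distance, and its geodesics are $\C^1$ (Alexander, Berg and Bishop \cite{ABB87,ABB93}, together with the Cartan-Hadamard theorem \cite{BH}).
\end{itemize}
For finite graphs, the dimension of optimal unfoldings is studied in \cite{GHW1,GHW2}. Our use of (b) follows \cite{Rabinovich,BLR}, and the use of the logarithm map at a barycentre follows \cite{IN}.

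\begin{proof}
By Theorem \ref{th:duality} we may replace $\Best$ by $\Unf$. By Lemma \ref{lem:stability}(1) and (3), it then suffices to prove the statements for a finitely supported measure $\nu$.

Let $A_N$ be increasing finite sets with dense union, containing the support of $\nu$ and at least four points. Join each pair $a,b\in A_N$ by a polygonal path of length at most $d_G(a,b)+1/N$. The union of these paths is a simple plane graph, whose vertices are the points of $A_N$, the corners and the crossings. Give each edge its length $\ell_G$, increased by a small positive amount. The graph distance $d_N$ then satisfies
\begin{equation}\label{eq:dN}
d_G\leq d_N\ \text{ on all vertices},\qquad d_N\leq d_G+2/N\ \text{ on }A_N.
\end{equation}
Add edges until the graph is maximal planar, hence $3$-connected. A new edge $ab$ receives the length $d_N(a,b)$, so the distance is unchanged.

\smallskip\noindent\emph{Proof of (1).}
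Apply Lemma \ref{lem:finite} with $\delta>0$, and centre the maximizer $\Phi_N$ with respect to $\nu$. Let $L$ be the matrix of $\sum_{ab}c_{ab}(h(a)-h(b))^2$ and let $S=L-\diag(\nu)$. The matrix of $Q$ is $S+\nu\nu^\top$. Since $Q\geq0$, the matrix $S$ has at most one negative eigenvalue. It has exactly one, because $\mathbf 1^\top S\mathbf 1=-1$. By (a), $\dim\ker S\leq3$.

The coordinates of $\Phi_N$ are centred and belong to $\ker Q$, hence to $\ker S$. Thus $\Phi_N$ spans a space of dimension at most three. By \eqref{eq:dN}, every unfolding restricts to a feasible map. For $\delta$ small we therefore have $\Var_\nu(\Phi_N)\geq\Unf(\nu,G)-1/N$. Lemma \ref{lem:stability}(2) with $H=\R^3$ gives the required unfolding.

\smallskip\noindent\emph{Proof of (2).}
The upper bound is \eqref{eq:V-R}. Set $\Delta=\Fre(\nu,G)^{1/2}/2$, which we may assume positive. Suppose first that some closed $d_N$-ball of radius $\Delta$, centred at a vertex $a$, has mass at least $1/2$. The function $\varphi=(d_N(a,\cdot)-\Delta)_+$ vanishes on this ball, and $\norm\varphi_{L^2(\nu)}\geq\Delta$ by \eqref{eq:dN}. Hence $\Var_\nu(\varphi)\geq\frac12\int\varphi^2d\nu\geq\Delta^2/2$.

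Otherwise every cluster given by (b) has mass less than $1/2$. Attach independent fair variables $\xi_C\in\{0,1\}$ to the clusters, and set $\varphi(x)=\xi_C\,d_N(x,C^c)$ for $x\in C$. This function is $1$-Lipschitz, because for $x,y$ in different clusters both values lie in $[0,d_N(x,y)]$. Draw $x$ and $y$ independently from $\nu$. With probability at least $\frac12\cdot\frac12\cdot\frac14$, we have $\varphi(x)\geq\Delta/K$ and $\varphi(y)=0$. So some realization has variance at least $\Delta^2/(32K^2)$.

In both cases, Lemma \ref{lem:stability}(2) with $H=\R$ gives the lower bound with $c=1/(128K^2)$.

\smallskip\noindent\emph{Proof of (3).}
Exhaust $\Omega$ by smooth closed discs $D_j$ containing the support of $\nu$, and let $d^j$ be the path distance of $G$ in $D_j$. Then $d^j$ decreases to $d_G$. Let $o\in D_j$ minimize $\int d^j(o,x)^2d\nu(x)$. Define $\Phi_j(x)\in(\R^2,\norm\cdot_{G(o)})$ as the initial velocity of the geodesic which goes from $o$ to $x$ in unit time.

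Since $\partial D_j$ is smooth, $d^j(p,q)\sim\norm{p-q}_{G(o)}$ as $p,q\to o$, even when $o$ lies on the boundary. So the Alexandrov angle between two geodesics issued from $o$ is the angle between their initial velocities. By (c) and the $\mathrm{CAT}(0)$ law of cosines \cite[Proposition II.1.7]{BH}, $\Phi_j$ is $1$-Lipschitz for $d^j$.

Let $b=\int\Phi_j\,d\nu$. Moving $o$ towards a point $y$, the first variation formula \cite[Corollary II.3.6]{BH} and minimality give $\langle\Phi_j(y),b\rangle_{G(o)}\leq0$. Integrating in $y$ yields $b=0$. Therefore
\[
\Var_\nu(\Phi_j)=\int d^j(o,x)^2\,d\nu(x)\geq\Fre(\nu,G).
\]
Identify the targets isometrically with the Euclidean plane, and translate the maps so that they vanish at a fixed point. By the Arzel\`a-Ascoli theorem, a subsequence converges locally uniformly to an unfolding, whose variance is at least $\Fre(\nu,G)$.
\end{proof}

The dimension three in (1) cannot be lowered. Take the metric and the normalized area of the round sphere, in stereographic coordinates. The standard embedding has variance $1$. The spherical Poincar\'e inequality shows that every unfolding has variance at most $1$, with equality only for the restriction of an affine isometry of $\R^3$ into $\ell^2$. We now show that planarity is essential.

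\begin{prop}\label{prop:dim3}
Let $\Omega\subset\R^n$ with $n\geq3$, and let $k\geq1$.
\begin{enumerate}
\item There are $\mu\in\Prob(\Omega)$ and $G$ such that $\Best(\mu,G)$ is finite and exceeds the variance of every unfolding with values in $\R^k$.
\item There are $\mu\in\Prob(\Omega)$ and $G$ such that $k\,\Best(\mu,G)<\Fre(\mu,G)<\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $n\geq3$, any finite graph can be drawn in a ball of $\Omega$ with vertices $x_a$ and straight edges that do not cross. Given vectors $y_a\in\R^N$, there is a smooth compactly supported map $\Psi\colon\Omega\to\R^N$ which equals $y_a+s(t)(y_b-y_a)$ near each edge $[x_a,x_b]$. Here $t$ is the affine coordinate of the orthogonal projection onto the line of the edge, and $s$ is non-decreasing from $0$ to $1$ and constant near both ends. Let $\nu$ be uniform on the vertices. The fields below have compact support, so $d_G$ is bounded. Thus $\nu$ can be approximated, in the sense of Lemma \ref{lem:stability}(1), by measures in $\Prob(\Omega)$, and it suffices to treat $\nu$.

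For (1), take the complete graph on $k+2$ vertices, let the $y_a$ form a regular simplex of side $1$, and set $G=\Jac(\Psi)^\top\Jac(\Psi)$. Then $\Psi$ is an unfolding of variance $\frac{k+1}{2(k+2)}$. On the other hand $d_G(x_a,x_b)\leq1$. By Jung's theorem, a set of diameter at most $1$ in $\R^k$ lies in a ball of squared radius $\frac k{2(k+1)}$. This smaller number bounds the variance of all unfoldings into $\R^k$.

For (2), take a $3$-regular expander with $N$ vertices and graph distance $D$ (see \cite{HLW}). Thus $\Var_\nu(h)$ is at most a constant $C$, independent of $N$, times the mean of $(h(a)-h(b))^2$ over the edges. Let $y_b=(D(a,b))_a$ and $G=\max_a\norm{\nabla\Psi_a}^2\,\Id$. Each edge has length $1$, so $\Unf(\nu,G)\leq C$. Each $\Psi_a$ is an unfolding, so $d_G(x_a,x_b)\geq D(a,b)$. Hence $\Fre(\nu,G)\geq\frac14\iint D^2\,d\nu\,d\nu$, which tends to infinity with $N$.
\end{proof}

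\section{Weights for which linear functions are extremal}\label{sec:linear}

Let $\mu\in\Prob(\Omega)$ have a finite second moment and mean $m$. The optimal metric problem of \cite{CTZ}, posed on $\Omega$, asks for
\[
C^*(\mu)=\inf\left\{C_P(\mu,W)\;\middle|\;\int_\Omega\tr(W)\,d\mu=\tr\Cov(\mu)\right\}.
\]
Testing on the coordinates gives $C^*(\mu)\geq1$. The equality $C^*(\mu)=1$ means that all linear functions can be made simultaneously almost extremal. Write $d_\Omega=d_{\Id}$ for the intrinsic distance of $\Omega$. We say that $\Omega$ is \emph{star-shaped about $m$} if $m+t(x-m)\in\Omega$ for all $x\in\Omega$ and $0<t\leq1$. The point $m$ may lie on the boundary.

\begin{theorem}\label{th:linear}
Let $\mu\in\Prob(\Omega)$ have a finite second moment and mean $m$. Then $C^*(\mu)=\Unf(\mu,\Id)/\tr\Cov(\mu)$, and $C^*(\mu)=1$ if $\Omega$ is star-shaped about $m$. If $\Omega\subset\R^2$ is simply connected, then
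\[
C^*(\mu)=\frac{\inf_{o\in\Omega}\int_\Omega d_\Omega(o,x)^2\,d\mu(x)}{\int_\Omega\norm{x-m}^2\,d\mu(x)},
\]
and $C^*(\mu)=1$ if and only if $\Omega$ is star-shaped about $m$.
\end{theorem}

\begin{proof}
The two formulas follow from Theorems \ref{th:duality} and \ref{th:plane}(3). We may take $m=0$.

If $\Omega$ is star-shaped about $0$, then $d_\Omega(ty,tx)\leq t\,d_\Omega(y,x)$ for $0<t\leq1$. Hence $d_\Omega(y,x)\leq\norm y+t\,d_\Omega(y,x)+\norm x$, and letting $t\to0$ gives $d_\Omega(y,x)\leq\norm y+\norm x$. Taking $y$ close to $0$ we get $\Fre(\mu,\Id)\leq\tr\Cov(\mu)$, so $C^*(\mu)=1$ by \eqref{eq:V-R}.

Conversely, let $\Omega\subset\R^2$ be simply connected with $C^*(\mu)=1$, and let $(o_j)$ be a minimizing sequence in the numerator. Then
\[
\norm{o_j}^2+\int_\Omega\left(d_\Omega(o_j,x)^2-\norm{x-o_j}^2\right)d\mu(x)\longrightarrow0.
\]
The integrand is non-negative. So $o_j\to0$ and, along a subsequence, $d_\Omega(o_j,x)\to\norm x$ for all $x$ in a dense set $E$.

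Let $x\in\Omega\setminus\{0\}$ and $0<t<1$. Choose $x',x''\in E$ near $x$ such that $[x',x'']\subset\Omega$ and $tx$ is interior to the triangle $0x'x''$. Almost shortest paths from $o_j$ to $x'$ and $x''$, parametrized at constant speed, converge uniformly to the two other sides. For $j$ large they form with $[x',x'']$ a loop in $\Omega$ which winds once around $tx$. Since $\Omega$ is simply connected, $tx\in\Omega$.
\end{proof}

When the mean belongs to the domain, an optimal weight can be written down. We extend $\rho$ by zero outside $\Omega$.

\begin{prop}\label{prop:explicit}
Let $\mu\in\Prob(\Omega)$, with $\Omega\subset\R^n$, have a finite second moment and mean $m\in\Omega$. If $\Omega$ is star-shaped about $m$, there is a weight $W$, possibly not regular, such that $C_P(\mu,W)=1$ and every linear function is extremal. If $\Omega$ is convex, one can take the almost everywhere finite and positive definite weight
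\begin{equation}\label{eq:explicit}
W(z)=\frac1{2\rho(z)}\int_0^1\int_{\R^n}v\,v^\top\,\rho(z-tv)\,\rho(z+(1-t)v)\,dv\,dt.
\end{equation}
\end{prop}

\begin{proof}
In the convex case, apply \eqref{eq:chord} with $\alpha=\beta=\rho$. The equality for linear functions gives $\int W\,d\mu=\Cov(\mu)$, so $W$ is finite almost everywhere.

In general, take $m=0$ and $\veps>0$ such that the closed ball of radius $\veps$ around $0$ lies in $\Omega$. Put $s=s(x)=\veps/(\veps+\norm x)$. For any constant $c$ and almost every $x$, Cauchy-Schwarz' inequality gives
\begin{align*}
(h(x)-c)^2&\leq\frac{(h(x)-h(sx))^2}{1-s}+\frac{(h(sx)-c)^2}s\\
&\leq\int_s^1\langle\nabla h(tx),x\rangle^2\,dt+\frac{(h(sx)-c)^2}s.
\end{align*}
Let $\beta$ be the density of the image of $s^{-1}\mu$ under $x\mapsto s(x)x$. It vanishes outside the ball of radius $\veps$, it has finite mass $b$, and it is centred. Define
\[
W(z)=\frac1{\rho(z)}\left(z\,z^\top\int_0^1\mathbf 1_{t>s(z/t)}\,\rho(z/t)\,\frac{dt}{t^{n+2}}+\frac{\sigma_{\beta,\beta}(z)}{2b}\right).
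\]
If $\int\norm{\nabla h}_W^2d\mu<\infty$, then $h\in L^2(\beta)$ by \eqref{eq:chord}. Take $c=b^{-1}\int h\beta$, integrate the previous inequality with respect to $\mu$, and apply \eqref{eq:chord} to the last term. This yields $\Var_\mu(h)\leq\int\norm{\nabla h}_W^2d\mu$. For linear $h$ we have $c=0$ and every step is an equality. Again $\int W\,d\mu=\Cov(\mu)$.
\end{proof}

The weight \eqref{eq:explicit} has the same optimality property as the moment map weight of \cite{CTZ}, and it is given by an explicit integral. The proposition also extends by the transport argument of \cite[Section 2]{Heredia}. Let $F\in L^2(\mu)$ be a $\C^1$ diffeomorphism whose image contains $\int F\,d\mu$ and is star-shaped about that point. Then all linear combinations of the coordinates of $F$ are extremal for one and the same weight. For $n=1$ this recovers the weights associated with monotone functions in \cite{HJR}.

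\section{Application to Global Sensitivity Analysis}\label{sec:GSA}

\subsection{The best DGSM bound on a total Sobol index}

Let $X_I\sim\mu\in\Prob(\Omega)$ be a block of inputs, independent of the vector $Z$ of the other inputs. Let the model $f(x,z)$ be of class $\C^1$ in $x$. Assume that $f(x,Z)$ is square-integrable for each $x$, and that $Y=f(X_I,Z)$ has a finite positive variance. The total Sobol index and the weighted DGSM of the block are
\[
S_I^{\mathrm{tot}}=\frac{\Esp[\Var(Y\mid Z)]}{\Var(Y)},\qquad
\upsilon_{I,W}=\Esp\left[\norm{\nabla_xf(X_I,Z)}^2_{W(X_I)}\right].
\]
They satisfy $S_I^{\mathrm{tot}}\leq C_P(\mu,W)\,\upsilon_{I,W}/\Var(Y)$, see \cite[Proposition 6.1]{Heredia}. Let $S_I^*$ denote the infimum of this bound over regular weights.

\begin{prop}\label{prop:GSA}
Assume that $G(x)=\Esp[\nabla_xf(x,Z)\,\nabla_xf(x,Z)^\top]$ is finite and continuous. Then
\[
S_I^*=\frac{\Unf(\mu,G)}{\Var(Y)}.
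\]
The map $F\colon x\mapsto f(x,Z)\in L^2$ is an unfolding, and $S_I^*=S_I^{\mathrm{tot}}$ if and only if $F$ has the largest variance among unfoldings.
\end{prop}

\begin{proof}
By independence, $\upsilon_{I,W}=\int\tr(WG)\,d\mu$ and $\Var_\mu(F)=\Esp[\Var(Y\mid Z)]$. Minkowski's integral inequality gives $\norm{F(y)-F(x)}_{L^2}\leq\ell_G(\gamma)$ for every path $\gamma$ from $x$ to $y$. We conclude by Theorem \ref{th:duality}.
\end{proof}

So the loss in the best bound is exactly the variance gained by unfolding the model without stretching it. For a block of two inputs, Theorem \ref{th:plane} determines $S_I^*$ up to a universal factor from shortest path distances.

A closed formula is available in any dimension when $\Omega$ is simply connected and the block acts through one feature, that is, $f(x,z)=\phi(g(x),z)$ with $g$ and $\phi(\cdot,z)$ of class $\C^1$. Assume that $\psi(t)=\Esp[\partial_t\phi(t,Z)^2]^{1/2}$ is continuous, and let $\Psi$ be a primitive of $\psi$. Then $G=\nabla(\Psi\circ g)\nabla(\Psi\circ g)^\top$, and Theorem \ref{th:scalar} applies to $\Psi\circ g$.

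\subsection{The flood model}

The overflow studied in \cite[Section 6.2]{Heredia} is
\[
S=Z_v-H_d-C_b+\left(\frac Q{BK_s}\sqrt{\frac L{Z_m-Z_v}}\right)^{3/5},
\]
with independent blocks $(Q,K_s)$, $(Z_v,Z_m)$, $H_d$, $C_b$ and $(L,B)$. Every marginal has a continuous positive density on a bounded open interval, away from zero. In particular $Z_v\in(49,51)$ and $Z_m\in(54,56)$ have means $50$ and $55$. For Clayton copulas, the bound obtained there for $(Q,K_s)$ is not accurate. The next result shows that this comes from the choice of the weight and not from the method.

\begin{corollary}
Keep the marginals of \cite{Heredia}, and couple each pair by any copula with a continuous positive density on $(0,1)^2$. Then, for the output $S$, we have $S_I^*=S_I^{\mathrm{tot}}$ for each of the five blocks.
\end{corollary}

\begin{proof}
For every block other than $(Z_v,Z_m)$, we have $S=a(Z)g(X_I)+b(Z)$, where no partial derivative of $g$ changes sign. Then $G=\Esp[a(Z)^2]\,\nabla g\nabla g^\top$, and Corollary \ref{cor:monotone} gives $\Best(\mu,G)=\Esp[a(Z)^2]\Var_\mu(g)=\Esp[\Var(S\mid Z)]$.

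For the remaining block and fixed $Z$, the output is an affine function of $(u,y)=(Z_v,(Z_m-Z_v)^{-3/10})$. This change of variables is a diffeomorphism onto
\[
\Omega'=\left\{(u,y)\;\middle|\;49<u<51,\ (56-u)^{-3/10}<y<\varphi(u)\right\},\qquad\varphi(u)=(54-u)^{-3/10}.
\]
By Theorem \ref{th:duality} and the remark following Proposition \ref{prop:explicit}, it suffices to show that $\Omega'$ contains the mean $(50,\bar y)$ and is star-shaped about it. The difference $Z_m-Z_v$ lies in $(3,7)$ and has mean $5$. By convexity,
\[
5^{-3/10}\leq\bar y\leq\tfrac12\left(3^{-3/10}+7^{-3/10}\right)<0.64.
\]
The constraints other than $y<\varphi(u)$ define a convex set, which contains the mean. The function $\varphi$ is convex. The value at $50$ of its tangent at $u_0\in[49,51]$ is smallest when $u_0$ is an endpoint, where it equals $1.06\cdot5^{-3/10}$ or $0.9\cdot3^{-3/10}$. Both numbers exceed $0.64$. So for any $(u_0,y_0)\in\Omega'$, this point and the mean both lie strictly below the tangent at $u_0$. The segment between them thus lies strictly below the graph of $\varphi$.
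\end{proof}

\appendix
\section{The Reeb tree of a continuously differentiable function}

For Morse functions the next result is classical. It is also closely related to the theorem of Wenger and Young \cite{WY} on the factorization of Lipschitz maps through trees. We give a direct proof, which allows arbitrary critical sets.

\begin{prop}\label{prop:tree}
If $\Omega$ is simply connected and $f\in\C^1(\Omega)$, then $T_f$ is a complete separable real tree.
\end{prop}

\begin{proof}
The space $T_f$ is complete, separable and connected. A connected metric space is a real tree as soon as it satisfies the four-point condition (see \cite[Chapter 3]{Evans}). By density, it suffices to prove that for $x_1,\dots,x_4\in\Omega$ and $d_{ij}=d_f(x_i,x_j)$,
\begin{equation}\label{eq:four}
d_{13}+d_{24}\leq\max(d_{12}+d_{34},\,d_{23}+d_{41}).
\end{equation}
Fix $\veps>0$. Below, indices are taken modulo $4$ and the constants in $O(\veps)$ are absolute.

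\smallskip\noindent\emph{Reduction to a disc.}
Join $x_i$ to $x_{i+1}$ by a smooth path, constant near its ends, along which $f$ has variation $V_i\leq d_{i,i+1}+\veps$. Set $V=\sum_iV_i$. The resulting loop extends to a smooth map $\psi$ from the closed unit disc $D$ to $\Omega$. Let $p_i\in\partial D$ correspond to $x_i$, let $\Gamma_i$ be the arc from $p_i$ to $p_{i+1}$, and let $u=f\circ\psi$.

Fix a subdivision of $\partial D$ with $k$ points, including the $p_i$, such that the absolute increments of $u$ on $\Gamma_i$ add up to at least $V_i-\veps$. Set $\eta=\veps/k$. Finally, let $w$ be a smooth function with $\norm{u-w}_{\C^1}\leq\delta$, where $\delta\leq\veps/(2\pi)$ will be taken small.

\smallskip\noindent\emph{Choice of levels.}
For $\tau\in(0,\eta)$, let $\Lambda(\tau)$ be the Euclidean length of $w^{-1}(\tau+\eta\mathbb Z)$, and let $N(\tau)$ be the number of its points on $\partial D$. By the coarea formula, $\int_0^\eta N\leq V+\veps$, and $\int_0^\eta\Lambda=\int_D\norm{\nabla w}$ is bounded independently of $\delta$. For $\delta$ small, the inequality
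\begin{equation}\label{eq:levels}
\eta\,\big(N+\sqrt\delta\,\Lambda\big)\leq V+2\veps
\end{equation}
therefore holds for a set of $\tau$ of positive measure. For $\delta$ small it also implies $\delta\Lambda\leq\veps$. By Sard's theorem we can choose such a $\tau$ for which all the levels are regular for $w$ and for $w|_{\partial D}$, and miss the subdivision points.

These level sets consist of finitely many disjoint closed curves, which we ignore, and of arcs with endpoints on $\partial D$, which we call \emph{chords}. The total variation of $u$ along the chords is at most $\delta\Lambda\leq\veps$. The $N$ endpoints cut $\partial D$ into \emph{gaps}. A gap is \emph{crossing} if the values of $w$ at its ends differ, in which case they differ by $\eta$.

An arc on which $w$ has increment $\Delta$ contains at least $\abs\Delta/\eta-2$ crossing gaps. Summing over the subdivision, $\Gamma_i$ contains at least $(V_i-4\veps)/\eta$ crossing gaps. If $N=0$, this gives $V=O(\veps)$, and \eqref{eq:four} holds up to $O(\veps)$. Otherwise, a comparison with \eqref{eq:levels} yields three facts.
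\begin{enumerate}
\item The number of non-crossing gaps is $O(\veps)/\eta$.
\item The number of chord endpoints on $\Gamma_i$ is at most $(V_i+O(\veps))/\eta$.
\item The variation of $u$ along any $q$ distinct gaps is at most $q\eta+O(\veps)$.
\end{enumerate}
For the last one, note that the variation of $w$ is at least $\eta$ on each crossing gap, and that these contributions account for the variation of $w$ on $\partial D$ up to $O(\veps)$.

\smallskip\noindent\emph{The dual tree.}
The chords cut $D$ into regions. These are the vertices of a finite tree whose edges are the chords. A region of degree $q$ is bounded by $q$ chords and $q$ gaps, which alternate. The gap of a leaf is non-crossing. In a finite tree, the degrees different from $2$ add up to at most four times the number of leaves. By (1), only $O(\veps)/\eta$ gaps belong to regions whose degree is not $2$.

Let $t_{ij}$ be $\eta$ times the number of chords separating $p_i$ from $p_j$. These numbers are distances in a tree, so they satisfy \eqref{eq:four}. A chord separating $p_i$ from $p_{i+1}$ has an endpoint on $\Gamma_i$. Hence (2) gives $t_{i,i+1}\leq d_{i,i+1}+O(\veps)$.

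Conversely, go from $p_i$ to $p_j$ along the boundaries of the successive regions of the tree path. An intermediate region of degree $2$ is crossed using a single gap. In each of the other regions we use every gap and every chord at most once. Altogether we use at most $t_{ij}/\eta+4+O(\veps)/\eta$ distinct gaps, and each chord at most twice. By (3), the variation of $u$ along this path is at most $t_{ij}+O(\veps)$. Composing with $\psi$ gives $d_{ij}\leq t_{ij}+O(\veps)$.

Thus \eqref{eq:four} holds up to $O(\veps)$, and we let $\veps\to0$.
\end{proof}

\end{document}
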